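# Polynomial-Time Grounding of Noisy Argmax and Top-t Concepts for Well-Conditioned Linear Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-symbolic (NeSy) and abductive learning (ABL) systems can predict the right labels from the wrong concepts. Existing analyses count or bound these reasoning shortcuts, but give no efficient way to find the intended concepts when many are read from one input. We give one for linear perception. Each concept is the argmax, or the top-$t$ set, of a group of linear scores with unknown, correlated Gaussian noise. The label is an arbitrary function of the concepts. We assume a known smooth input density and a well-conditioned score matrix.

We show that final labels reveal every boundary between two concept values that has inverse-polynomial influence, of constant order, on the label. The running time is polynomial in the dimension, the number of concepts and the number of their values. Order zero is enough for monotone rules and sums. For statistical query algorithms, the exponent must grow linearly with the order. If all boundaries are influential, a weak pre-trained model that can tell them apart suffices to recover each concept's distribution given the input. If the noise is also independent across concepts, the shortcut risk comes within $\epsilon$ of its minimum.

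## 1. Introduction

In neural-symbolic learning (Manhaeve et al., 2018) and abductive learning (Zhou, 2019), a perception model turns an input into concepts, and a knowledge base turns the concepts into a label. Only the label is supervised. The model may therefore settle on unintended concepts that yield the same labels, which is called a *reasoning shortcut* (Marconato et al., 2023).

Yang et al. (2024) defined a shortcut risk and bounded it in terms of the knowledge base, the sample size and the hypothesis space. Their NeSy bound does not vanish with more data, and their ABL bound is proportional to the error rate of the distance function. Their experiments suggest that more is possible: a pre-trained model with 38% accuracy, used as the distance function, led to concept accuracy above 98%. They also proposed looking for a higher-order complexity of the knowledge base. This raises the question:

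*When can the intended concepts be computed efficiently from final labels, and how little must a pre-trained model contribute?*

We study linear perception on a shared embedding, the architecture of their driving experiment, and allow multi-valued concepts such as digits. There are three obstacles. First, there are exponentially many concept vectors, so we cannot search the relevant subspace by brute force. Second, a concept with $c$ values has $\binom c2$ boundaries in only $c-1$ dimensions, so the boundaries are linearly dependent. Third, noise makes the expected label smooth, so there are no discontinuities to locate.

Our approach starts from a symmetry. Applying one increasing function to all scores of a concept leaves the concept unchanged. Hence the vector field $\sum_a s_a^2\,\partial/\partial s_a$ annihilates the noiseless label function, whatever the knowledge base is. Gaussian noise turns this field into a third-order differential operator with the same quadratic part. We prove that moments of bounded degree force the quadratic part of *every* approximate annihilator of this form to be nearly tangent to every influential boundary. The degree does not depend on the number of concepts or values. The boundaries then follow by linear algebra.

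Our contributions are as follows.

(i). We define an order-$r$ complexity of the knowledge base, in terms of the influence of concept boundaries on the label.

(ii). For a known smooth density and well-conditioned scores, we recover every influential boundary from final labels, in polynomial time for fixed $r$. The dependence $d^{O(r)}$ on the dimension is optimal for statistical queries, up to the constant in the exponent.

(iii). When all boundaries are influential and the noise is independent across concepts, we obtain near-minimal shortcut risk from a pre-trained model that only has to name the boundaries.

## 2. Problem Setting and Preliminary

### 2.1. Problem Setting

The input $\mathbf x\in\mathbb R^d$ has a positive Schwartz density $p$. There are $m\le d$ scores

$$\mathbf s=W\mathbf x+\boldsymbol\mu+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(0,\Sigma).\tag{1}$$

The rows $\mathbf w_a$ of $W$ are linearly independent, and $\boldsymbol\xi$ is independent of $\mathbf x$. The matrix $\Sigma$ may be singular or zero.

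The indices are partitioned into groups $C_1,\dots,C_k$. Concept $z_j$ is the set of the $t_j$ indices in $C_j$ with the largest scores, where $1\le t_j<|C_j|$. The case $t_j=1$ is a multi-class probit model, and $|C_j|=2$ gives a binary concept.

The knowledge base is any map $\sigma$ from concept vectors to $[-1,1]^K$. A categorical label can be encoded by indicators. The learner sees independent pairs $(\mathbf x,\mathbf y)$ with $\mathbf y=\sigma(\mathbf z)$, and does not know $W$, $\boldsymbol\mu$ or $\Sigma$.

A *pair* $(a,b)$ always means two distinct indices in the same group. Put $\mathbf w_{ab}=\mathbf w_a-\mathbf w_b$. The *boundary* of the pair is described by

$$\mathbf n_{ab}=\frac{\mathbf w_{ab}}{\|\mathbf w_{ab}\|},\qquad \mu_{ab}=\frac{\mu_a-\mu_b}{\|\mathbf w_{ab}\|},\qquad \nu_{ab}=\frac{\operatorname{Var}(\xi_a-\xi_b)}{\|\mathbf w_{ab}\|^2}.$$

These are its normal, offset and noise variance. A *score function of degree* $|\alpha|+|\beta|$ is a function $\psi=\mathbf x^\alpha\,\partial^\beta p/p$. The only one of degree zero is $\psi=1$.

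### 2.2. Neural-symbolic Learning

For a perception model $f(\mathbf z|\mathbf x)$, the population NeSy loss is

$$\mathcal L_{nesy}(f)=-\mathbb E\ln\sum_{\mathbf z':\,\sigma(\mathbf z')=\mathbf y}f(\mathbf z'|\mathbf x).$$

It ignores how probability is divided among the explanations of a label.

### 2.3. Abductive Learning

ABL chooses one explanation per example with a distance function and trains on that choice. The distance may come from a fixed pre-trained model. In Section 5 we consult such a model once per boundary, after the boundaries have been found.

## 3. Reasoning Shortcuts and Knowledge Base

### 3.1. Reasoning Shortcut Risk

We use the population form of the shortcut risk of Yang et al. (2024):

$$R_s(f)=-\mathbb E\ln f(\mathbf z|\mathbf x)-\mathcal L_{nesy}(f).$$

Let $P$ be the true law, and let $f(\cdot|\mathbf x,\mathbf y)$ be $f(\cdot|\mathbf x)$ conditioned on the label. Then

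$$R_s(f)=H(\mathbf z|\mathbf x,\mathbf y)+\mathbb E\,\mathrm{KL}\big(P(\cdot|\mathbf x,\mathbf y)\,\|\,f(\cdot|\mathbf x,\mathbf y)\big).\tag{2}$$

The smallest possible risk is therefore $H(\mathbf z|\mathbf x,\mathbf y)$, which is zero when $\Sigma=0$.

### 3.2. Complexity of the Knowledge Base

Yang et al. (2024) measure a knowledge base by $D_{KB}$, the expected number of concept vectors that a label excludes. This count does not determine the cost of learning.

**Example 3.1.** *Take an odd number $k$ of binary concepts, each comparing its own two coordinates of a standard Gaussian input. Majority and parity both have $D_{KB}=2^{k-1}$. By Section 4, the boundaries can be found in polynomial time under majority, whereas parity has statistical query cost $d^{\Omega(k)}$ for fixed $k$.*

We measure what the label does at a boundary instead. For a pair $(a,b)$, exchange $s_a$ and $s_b$ if necessary so that $a$ has the larger score, and record the label. Subtract the label obtained when $b$ has the larger score. Call the difference $\Delta_{ab}(\mathbf s)\in\mathbb R^K$.

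**Definition 3.2** (Influence)**.** The order-$r$ influence of a pair is

$$I^{(r)}_{ab}=\max_{o,\psi}\left|\lim_{h\downarrow0}\frac1{2h}\,\mathbb E\big[\psi(\mathbf x)\,\Delta_{ab,o}(\mathbf s)\,\mathbb I(|s_a-s_b|<h)\big]\right|,\tag{3}$$

where $o$ ranges over the label coordinates and $\psi$ over the score functions of degree at most $r$.

**Definition 3.3** (Order-$r$ complexity of KB)**.** $D^{(r)}_{KB}=\min_{(a,b)}I^{(r)}_{ab}$.

**Proposition 3.4.** *In the setting of Section 2.1:*

*(i). If $\Delta_{ab,o}$ never changes sign, then*
$$I^{(0)}_{ab}\ge\lim_{h\downarrow0}\frac1{2h}\mathbb E\big[|\Delta_{ab,o}|\,\mathbb I(|s_a-s_b|<h)\big].$$
*This is positive if exchanging $a$ and $b$ can change $y_o$.*

*(ii). Suppose all $t_j=1$ and $\sigma_o$ is a sum of terms that each involve at most $q$ concepts. If exchanging $a$ and $b$ can change $y_o$, then $I_{ab}^{(3q-3)}>0$.*

*(iii). Let the label be the sum of $k$ digits in $\{0,\dots,c-1\}$, scaled to $[0,1]$. Suppose the scores within each group are independent standard normals. Then $D_{KB}^{(0)}\ge1/(2kc^3)$, whatever the dependence between groups.*

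Part (i) covers sums, thresholds of sums, and Boolean formulas of any size in which each concept has one polarity. For the majority rule in Example 3.1, $D^{(0)}_{KB}=\Theta(k^{-1/2})$.

## 4. Analysis of NeSy Concept Recovery

We use two assumptions with a common parameter $\kappa\ge1$.

**Definition 4.1** (Conditioning assumption)**.** The singular values of $W$ lie in $[1/\kappa,\kappa]$, and $\|\boldsymbol\mu\|,\|\Sigma\|\le\kappa$.

**Definition 4.2** (Known density assumption)**.** The learner can evaluate every score function $\psi$ of degree at most $r+45$, and each satisfies $\mathbb E\psi^2\le\kappa^2$.

For fixed $r$, the second assumption holds with polynomial $\kappa$ for any known Gaussian mixture whose means, covariances and inverse covariances are polynomially bounded. This follows by applying Jensen's inequality to the mixture weights given $\mathbf x$.

It is enough that the differences from one reference score per group be well conditioned. In that case, subtract the reference, append independent standard normal coordinates to the input, and add the $j$-th new coordinate to every score of group $j$. The concepts do not change. In particular, thresholds of single noisy scores are covered.

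**Theorem 4.3** (Recovery from final labels)**.** *Let $r\ge0$ and $\lambda,\epsilon,\delta\in(0,1)$, and put $M=\kappa K(2d)^{r+1}/\delta$. Suppose the conditioning and known density assumptions hold. The algorithm below uses*

$$N=\frac{M^{O(1)}}{\lambda^2\epsilon^2}$$

*examples and $(M/\lambda\epsilon)^{O(1)}$ arithmetic operations and score function evaluations. It returns a list of triples $(\hat{\mathbf n},\hat\mu,\hat\nu)$. For every knowledge base, with probability at least $1-\delta$, each triple can be assigned to a pair so that the following hold.*

*(i). A triple assigned to $(a,b)$ satisfies $\|\hat{\mathbf n}-\mathbf n_{ab}\|\le\epsilon$.*

*(ii). If $I^{(r)}_{ab}\ge\lambda$, then some triple is assigned to $(a,b)$ or $(b,a)$. Moreover, every triple assigned to such a pair $(a,b)$ satisfies $|\hat\mu-\mu_{ab}|\le\epsilon$ and $|\hat\nu-\nu_{ab}|\le\epsilon$.*

The exponents are absolute constants. The error is thus $M^{O(1)}/(\lambda\sqrt N)$, with the knowledge base entering through $\lambda$ and the hypothesis space through $d$ and $\kappa$. No spurious normal is reported, and boundaries of small influence do not obstruct the others. The algorithm needs neither the groups nor the rules.

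**The algorithm.** An *operator* means a linear differential operator with polynomial coefficients. The monomial $\mathbf x^\alpha\partial^\beta$ has *degree* $|\alpha|+|\beta|$ and *order* $|\beta|$. We write $\|T\|$ for the Euclidean norm of the coefficients and $T^*$ for the formal adjoint.

Let $\mathcal T$ be the span of the monomials of degree at most 3 and order at least 1. For $T\in\mathcal T$, the terms with $|\alpha|=2$ form a quadratic vector field $V_T(\mathbf x,\mathbf x)\cdot\nabla$, where $V_T$ is symmetric and bilinear.

Set $\tau=\epsilon M^{-c_1}$, $\eta=\lambda\tau M^{-c_2}$ and $N=\lceil M^{c_3}\eta^{-2}\rceil$, for large absolute constants $c_1,c_2,c_3$.

*Step 1: measure how nearly an operator annihilates the label function.* Let $\hat\Lambda_{o,\psi}(T)$ be the sample mean of $y_o\,T^*(\psi p)/p$. Define a Euclidean norm on $\mathcal T$ by

$$|T|_*^2=\|T\|^2+\eta^{-2}\sum_{o,\psi,S}\hat\Lambda_{o,\psi}(ST)^2.$$

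Here $o,\psi$ are as in (3), and $S$ ranges over the monomials of degree at most 42.

*Step 2: linearize tangency.* For a symmetric 3-tensor $Z$ and a cubic form $Q$, let $Z[Q]$ be the linear pairing with $\mathbf n^{\otimes3}[Q]=Q(\mathbf n)$. Define

$$\mathcal A(Z)^2=\sum_{T,J,J'}Z\big[\mathbf n\mapsto\mathbf n\cdot V_T(J\mathbf n,J'\mathbf n)\big]^2.$$

Here $T$ ranges over a $|\cdot|_*$-orthonormal basis of $\mathcal T$, and $J,J'$ over an orthonormal basis of the antisymmetric $d\times d$ matrices.

*Step 3: isolate the boundaries.* Draw independent $\mathbf g,\mathbf g'\sim\mathcal N(0,I_d)$ and put $\mathbf g_\theta=\mathbf g\cos\theta+\mathbf g'\sin\theta$. For each $\theta\in\eta\mathbb Z\cap[0,2\pi]$, minimize the quadratic form

$$\mathcal A(Z)^2+\|Z(\mathbf g_\theta,\cdot,\cdot)\|^2\tag{4}$$

over $\|Z\|=1$. If the minimum is at most $\tau^2$, record the top left singular vector $\hat{\mathbf n}$ of the minimizer, viewed as a $d\times d^2$ matrix.

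*Step 4: read off offsets and noise.* Minimize $|(\mathbf x-\hat{\mathbf x}_0)\cdot\nabla+\nabla^\top\hat B\nabla|_*$ over vectors $\hat{\mathbf x}_0$ and symmetric matrices $\hat B$. For each recorded $\hat{\mathbf n}$, output

$$(\hat{\mathbf n},\ -\hat{\mathbf n}\cdot\hat{\mathbf x}_0,\ \hat{\mathbf n}^\top\hat B\hat{\mathbf n}).$$

All optimizations are least-squares or symmetric eigenvalue problems. The data enter only through averages. For algorithms of this kind, the order must appear in the exponent.

**Proposition 4.4.** *Fix $r\ge0$. There are tasks with standard Gaussian inputs, orthonormal $W$, $\Sigma=0$ and $D_{KB}^{(r)}\ge\pi^{-(r+1)/2}$ with the following property. Any statistical query algorithm that achieves the conclusion of Theorem 4.3 with $\lambda=\pi^{-(r+1)/2}$ and $\epsilon=1/2$ needs $d^{\Omega(r+1)}$ queries or tolerance $d^{-\Omega(r+1)}$.*

This is the classical parity lower bound of Blum et al. (1994), expressed in our parameters. The proofs are in Appendix B.

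## 5. Analysis of ABL with a Weak Pre-trained Model

Theorem 4.3 returns boundaries without names. Labels cannot always supply the names: the rule `Stop = Red ∨ Car` is unchanged when its two concepts are exchanged. A weak pre-trained model is enough to supply them.

**Definition 5.1** (Weak pre-training assumption)**.** The learner knows the groups and the numbers $t_j$. It also has vectors $\tilde{\mathbf w}_a$ of norm at most 1 such that, for some $\gamma\in(0,1)$ and all distinct ordered pairs $(a,b)$ and $(e,i)$,

$$(\tilde{\mathbf w}_a-\tilde{\mathbf w}_b)\cdot\mathbf n_{ab}\ \ge\ (\tilde{\mathbf w}_a-\tilde{\mathbf w}_b)\cdot\mathbf n_{ei}+\gamma.$$

This does not require an accurate model. Suppose $W$ is orthonormal, and $\tilde{\mathbf w}_a$ equals $\beta\mathbf w_a$ plus an error whose inner product with each row of $W$ is at most $\beta/10$ in absolute value. Then the inequality holds with $\gamma=\beta/8$. The cosine between $\tilde{\mathbf w}_a$ and $\mathbf w_a$ can nevertheless be $O(m^{-1/2})$.

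**Theorem 5.2** (Grounding)**.** *Suppose the conditioning, known density and weak pre-training assumptions hold, and $D_{KB}^{(r)}\ge\lambda$. With $(M/\lambda\gamma\epsilon)^{O(1)}$ examples and operations, one can compute the parameters of a model $f=\prod_jf_j$ that satisfies the following with probability at least $1-\delta$.*

*(i). For any noise covariance,*
$$\sum_j\mathbb E_{\mathbf x}\,\mathrm{TV}\big(f_j(\cdot|\mathbf x),P(z_j\in\cdot\,|\mathbf x)\big)\le\epsilon.$$

*(ii). If the noise is independent across groups, then*
$$R_s(f)\le H(\mathbf z|\mathbf x,\mathbf y)+\epsilon.$$
*In particular, $R_s(f)\le\epsilon$ when $\Sigma=0$.*

The quality $\gamma$ of the pre-trained model affects the cost, but leaves no error floor. In case (ii), the sum in (i) also bounds the error in the joint concept distribution. The same perception model therefore predicts the labels of *any* new knowledge base within $\epsilon$ in expected total variation, on the same input distribution.

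## 6. Related Work

**Reasoning Shortcuts** Marconato et al. (2023) characterize shortcuts, and Marconato et al. (2025) survey the area. Wang et al. (2023) and Tao et al. (2024) give recovery conditions when each concept has its own input. He & Li (2025) characterize learnability for hypotheses that already cluster the inputs correctly. These results describe risk minimizers. Gao & Jiang (2026) show that training can fail even when the concepts are identifiable. We give an algorithm with a running time guarantee, for concepts that share one input.

**Functions of Linear Classifiers** Under Gaussian inputs, Klivans et al. (2008) and Vempala (2010) learn intersections of halfspaces in quasi-polynomial time at constant accuracy. The multi-index learner of Diakonikolas et al. (2025) is exponential in the dimension of the relevant subspace. They also prove a $d^{\Omega(c)}$ statistical query bound for one $c$-class linear classifier with label noise and unrestricted weights. Alman et al. (2026) learn functions of a constant number of halfspaces under any distribution in subexponential time. These works need no conditioning assumption, and some tolerate adversarial noise. Under our assumptions the cost is polynomial even when the relevant subspace has dimension $\Theta(d)$ and there are $\Theta(d^2)$ boundaries.

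**Symmetries and Moments** Several of our tools come from elsewhere.

- Kayal (2012) recovers hidden coordinates from a Lie algebra of symmetries.
- The fields $\sum_as_a^i\partial_a$ are the classical logarithmic fields of the braid arrangement (Orlik & Terao, 1992).
- Janzamin et al. (2015) estimate derivatives of a label function with score functions.
- Lasserre & Putinar (2015) and Bréhard et al. (2019) recover algebraic boundaries from moments through differential identities. Their moment degree grows with the degree of the boundary, which here is the number of hyperplanes.
- Steps 2 and 3 use linearization and random contraction from tensor decomposition (Harshman, 1970; Johnston et al., 2023).

Our main technical addition is Lemmas B.2–B.5. They isolate a single boundary with operators of absolutely bounded degree, for any rule and unknown Gaussian noise.

## 7. Conclusion

For well-conditioned linear perception with Gaussian noise and a known smooth density, final labels reveal every boundary of inverse-polynomial, constant-order influence in polynomial time. When all boundaries are influential, a pre-trained model only has to name them. Two natural next steps are to handle Gumbel noise, which gives softmax perception, and to weaken the assumption of a known density.

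## A. Limitations

The algorithm uses moments of degree up to $r+45$. It establishes polynomial complexity but is not practical, and we report no experiments. We prove nothing about gradient training or the usual ABL iteration. The results need linear, linearly independent scores, Gaussian noise and a known density. For some tasks the influence is exponentially small at every constant order, and the bounds are then exponential. Theorem 4.3 finds boundaries from labels alone, but we use the pre-trained model to orient them and assemble them into named concepts.

## B. Theorem Proof

In B.1–B.4 and B.7, $A\lesssim B$ and $A=O(B)$ mean $\|A\|\le M^cB$ for an absolute constant $c$ that does not depend on $c_1,c_2,c_3$. The relation $\gtrsim$ is the reverse.

Extend $W$ to a $d\times d$ matrix with an orthonormal basis of the complement of its row space. Extend $\boldsymbol\mu$ and $\boldsymbol\xi$ by zeros. Each new index forms a singleton group that does not affect the label.

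Write $D_a=\partial/\partial s_a$ and $\rho_{ab}=s_a-s_b$, and let $\mathbf 1_a$ be the $a$-th basis vector. For a label coordinate $o$, let $G(\mathbf s)=\sigma_o(\mathbf z(\mathbf s))$. Derivatives are taken in the sense of tempered distributions.

### B.1. Removing the Noise

Put $(\mathcal GU)(\mathbf x)=\mathbb E_{\boldsymbol\xi}\,U(W\mathbf x+\boldsymbol\mu+\boldsymbol\xi)$. This is a Gaussian convolution followed by an affine substitution, so it acts continuously on tempered distributions. We have $\mathcal GG=\mathbb E[y_o|\mathbf x]$.

**Lemma B.1.** *The substitution*

$$\nabla\mapsto W^\top D,\qquad \mathbf x\mapsto W^{-1}(\mathbf s-\boldsymbol\mu-\Sigma D)$$

*defines a degree-preserving algebra isomorphism $T\mapsto T^\flat$ with $T\mathcal GU=\mathcal G(T^\flat U)$. On operators of bounded degree, it and its inverse $\sharp$ have norm $\lesssim1$. It maps $\mathcal T$ onto the corresponding space in $\mathbf s$. The quadratic vector field of $T^\flat$ is $WV_T(W^{-1}\mathbf s,W^{-1}\mathbf s)$.*

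*Proof.* The images of the generators satisfy the same commutation relations as $\mathbf x$ and $\nabla$, because $\Sigma$ is symmetric. The substitution and its inverse are affine in the generators, with coefficients $\lesssim1$. This gives the isomorphism and the norm bounds.

For smooth compactly supported $U$, the identity for $\nabla$ is the chain rule. The identity for $\mathbf x$ follows from Gaussian integration by parts:

$$\mathbb E[\boldsymbol\xi\,U(\cdot+\boldsymbol\xi)]=\Sigma\,\mathbb E[DU(\cdot+\boldsymbol\xi)].$$

Both extend to all $U$ by continuity, and to all $T$ by composition.

The space $\mathcal T$ consists of the sums $\sum_iT_i\partial_i$ with $\deg T_i\le2$, and the substitution preserves this form. Terms of $T^\flat$ that involve $\boldsymbol\mu$, $\Sigma D$ or a commutator have degree less than 2 in $\mathbf s$. This gives the last claim. ∎

Let $p_\psi$ be the density of the signed measure $\mathbb E[\psi(\mathbf x)\mathbb I(\mathbf s\in\cdot)]$. It is a Schwartz function. By the lemma,

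$$\Lambda_{o,\psi}(T):=\mathbb E\,\hat\Lambda_{o,\psi}(T)=\langle T\mathcal GG,\psi p\rangle=\langle T^\flat G,p_\psi\rangle.\tag{5}$$

### B.2. Isolating One Boundary

For a pair $(a,b)$, let $\Omega_{ab}$ be $\delta(\rho_{ab})$ times the jump of $G$ as $\rho_{ab}$ passes from negative to positive. Then $\rho_{ab}\Omega_{ab}=0$ and $\Omega_{ba}=-\Omega_{ab}$. By dominated convergence, the limit in (3) equals $\langle\Omega_{ab},p_\psi\rangle$.

**Lemma B.2.** *For distinct indices $a,b,e$ of a group $C$,*

$$D_aG=\sum_{i\in C\setminus\{a\}}\Omega_{ai},\qquad \rho_{ab}D_aD_bG=\Omega_{ab},\qquad \rho_{ea}D_e\Omega_{ab}=0.$$

*Each identity holds whenever the indices it involves exist. Moreover, $L^C_l=\sum_{a\in C}s_a^lD_a$ annihilates $G$ for every integer $l\ge0$.*

*Proof.* As a function of $s_a$, $G$ is a step function that can jump only at the other scores of $C$. This is the first identity. It gives

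$$L_l^CG=\sum_{a<b\text{ in }C}(s_a^l-s_b^l)\,\Omega_{ab}=0.$$

For the second identity, fix all other coordinates at distinct values, and let $t$ be the size of the top set of $C$. Let $u_+$ and $u_-$ be the $(t-1)$-th and $t$-th largest of the other scores in $C$. Take $u_+=\infty$ if $t=1$, and $u_-=-\infty$ if $t=|C|-1$.

Both $a$ and $b$ are selected when $s_a,s_b>u_+$. Neither is selected when $s_a,s_b<u_-$. Otherwise exactly the larger is selected, and $G$ takes a value $G_a$ or $G_b$ accordingly. Hence $G$ is the sum of a constant, multiples of the indicators of these two quadrants, and $(G_a-G_b)\mathbb I_A$, where

$$A=\{s_a>u_-,\ s_b<\min(s_a,u_+)\}.$$

The operator $D_aD_b$ sends each quadrant indicator to a point mass on the diagonal, which $\rho_{ab}$ annihilates. For a test function $\phi$, put $\chi=\rho_{ab}\phi$. Integrating first in $s_b$ gives

$$\int_AD_aD_b\chi=\int_{u_-}^{u_+}(D_a\chi)(u,u)\,du-\chi(u_+,u_+)=\int_{u_-}^{u_+}\phi(u,u)\,du.$$

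The jump of $G$ at $(u,u)$ is $(G_a-G_b)\mathbb I(u_-<u<u_+)$. Integrating over the other coordinates proves the second identity.

The jump is zero unless exactly $t-1$ other scores of $C$ exceed $s_a=s_b$, and those indices then complete the top set. So the jump depends on $s_e$ only through the sign of $\rho_{ea}$. This gives the third identity. ∎

For an operator $P$ of order at most $l$, let $P_l(\mathbf s,\boldsymbol\omega)$ be its order-$l$ part with $D$ replaced by $\boldsymbol\omega$.

**Lemma B.3.** *(i). If $\rho$ is linear, $\rho^{i+1}U=0$, and $P$ has order at most $l$, then*

$$\rho^{l+i}PU=(-1)^l\,\frac{(l+i)!}{i!}\,P_l(\mathbf s,\nabla\rho)\,\rho^iU.$$

*(ii). Suppose $\rho_{ab}^2D_aD_bU=0$. If $P$ has order at most $l$ and coefficients of degree at most 2, then*

$$\rho_{ab}^{l+5}D_a^3D_b^3\,PU=(-1)^l(l+5)!\;P_l(\mathbf s,\mathbf 1_a-\mathbf 1_b)\;\rho_{ab}D_aD_bU.\tag{6}$$

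*Proof.* (i). Write $\operatorname{ad}P=\rho P-P\rho$. Then

$$\rho^{l+i}P=\sum_j\binom{l+i}{j}(\operatorname{ad}^jP)\,\rho^{l+i-j}.$$

The terms with $j>l$ are zero, and those with $j<l$ annihilate $U$. For the remaining term, $\operatorname{ad}^lP=(-1)^l\,l!\,P_l(\mathbf s,\nabla\rho)$.

(ii). A coefficient of $P$ can absorb at most two derivatives. The Leibniz rule therefore gives $D_a^3D_b^3P=P'D_aD_b$, where $P'$ has order at most $l+4$ and $P'_{l+4}=\omega_a^2\omega_b^2P_l$. Apply (i) to $P'$ and $D_aD_bU$, with $i=1$. ∎

The next lemma differentiates a polynomial along a boundary without differentiating the unknown jump that multiplies it.

**Lemma B.4.** *Let $\mathbf v\in\mathbb R^d$ satisfy $v_a=v_b$. There is an operator $\tilde D_{\mathbf v}$ of degree at most 11 and norm $\lesssim\|\mathbf v\|$ such that, for every polynomial $q$ of degree at most 2,*

$$\tilde D_{\mathbf v}(q\,\Omega_{ab})=(\mathbf v\cdot Dq)\,\Omega_{ab}.$$

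*Proof.* Write $\Omega=\Omega_{ab}=\rho_{ab}D_aD_bG$, and let $C$ be the group of $a$ and $b$. The vector $\mathbf v$ is a combination of $\sum_{i\in C}\mathbf 1_i$ and the vectors $\mathbf 1_e$ with $e\ne a,b$, with coefficients at most $2\|\mathbf v\|$ in absolute value. It suffices to treat these directions.

*The direction $\sum_{i\in C}\mathbf 1_i$.* The operator $L_0^C$ commutes with $\rho_{ab}D_aD_b$ and annihilates $G$. So it annihilates $\Omega$, and $L_0^C$ itself has the required property.

*The direction $\mathbf 1_e$ with $e\in C\setminus\{a,b\}$.* We have $D_e^3\circ q=P'D_e$, where $P'$ has order at most 2 and $P'_2=q\,\omega_e^2$. Since $\rho_{ea}D_e\Omega=0$, Lemma B.3(i) gives $\rho_{ea}^2D_e^3(q\Omega)=2qD_e\Omega$. Take

$$\tilde D_{\mathbf 1_e}=D_e-\tfrac12\rho_{ea}^2D_e^3.$$

*The direction $\mathbf 1_e$ with $e$ in another group $C'$.* Operators in the variables of different groups commute. By Lemma B.2, with $i$ ranging over $C'\setminus\{e\}$,

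$$\rho_{ei}^2D_eD_i\Omega=0,\qquad D_e\Omega=\sum_i\rho_{ei}D_eD_i\Omega.$$

Apply (6) with $P=q$ and $l=0$, and sum over $i$. This gives $\sum_i\rho_{ei}^5D_e^3D_i^3(q\Omega)=120\,qD_e\Omega$. Take

$$\tilde D_{\mathbf 1_e}=D_e-\tfrac1{120}\sum_i\rho_{ei}^5D_e^3D_i^3.\qquad∎$$

### B.3. Approximate Annihilators

For a monomial $T$ of degree at most 45, $T^*(\psi p)/p$ is a combination of score functions of degree at most $r+45$. Its coefficients have total size $(r+2)^{O(1)}$, so its second moment is $\lesssim1$. There are $M^{O(1)}$ triples $(o,\psi,T)$. For large $c_3$, Chebyshev's inequality and a union bound show that, with probability at least $1-\delta/2$,

$$|\hat\Lambda_{o,\psi}(T)-\Lambda_{o,\psi}(T)|\le\eta\quad\text{for all of them.}$$

We work on this event. The definition of $|\cdot|_*$ and (5) then give two bounds for $T\in\mathcal T$:

$$|T|_*\lesssim\|T\|\quad\text{if }T^\flat G=0\text{ for every }o,\tag{7}$$

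$$|\langle ST^\flat G,p_\psi\rangle|\lesssim\eta\,\|S\|\,|T|_*\quad\text{if }\deg S\le42.\tag{8}$$

To obtain (8), note that its left side is $|\Lambda_{o,\psi}(S^\sharp T)|$, and expand $S^\sharp$ in monomials.

**Lemma B.5.** *Suppose $I_{ab}^{(r)}\ge\lambda$, and let $T\in\mathcal T$.*

*(i). For unit vectors $\mathbf u,\mathbf u'$ orthogonal to $\mathbf n_{ab}$,*
$$|\mathbf n_{ab}\cdot V_T(\mathbf u,\mathbf u')|\lesssim(\eta/\lambda)\,|T|_*.$$

*(ii). If $T=\mathbf h\cdot\nabla+\nabla^\top B\nabla$ has constant coefficients, then*
$$|\mathbf n_{ab}\cdot\mathbf h|+|\mathbf n_{ab}^\top B\,\mathbf n_{ab}|\lesssim(\eta/\lambda)\,|T|_*.$$

*Proof.* Choose $o$ and $\psi$ with $|\langle\Omega_{ab},p_\psi\rangle|\ge\lambda$. The Euler operator $E=\sum_{i=1}^ds_iD_i$ annihilates $G$ by Lemma B.2. Therefore

$$E(\mathbf s^\alpha D^\beta G)=(|\alpha|-|\beta|)\,\mathbf s^\alpha D^\beta G.$$

(i). The monomials of $T^\flat$ have $|\alpha|-|\beta|\in\{1,0,-1,-2,-3\}$. The value 1 occurs exactly for those of its quadratic vector field, which we call $Y$. So $\Pi=E(E+1)(E+2)(E+3)/24$ satisfies $\Pi T^\flat G=YG$.

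By (6) with $l=1$,

$$\rho_{ab}^6D_a^3D_b^3\,YG=-720\,q\,\Omega_{ab},\qquad q(\mathbf s)=\mathbf w_{ab}\cdot V_T(W^{-1}\mathbf s,W^{-1}\mathbf s).$$

The vectors $W\mathbf u$ and $W\mathbf u'$ each have equal entries at $a$ and $b$, so Lemma B.4 applies to them. Put

$$S=\tilde D_{W\mathbf u}\,\tilde D_{W\mathbf u'}\,\rho_{ab}^6D_a^3D_b^3\,\Pi.$$

This operator has degree at most $11+11+12+8=42$ and norm $\lesssim1$. It satisfies

$$ST^\flat G=-1440\,\big(\mathbf w_{ab}\cdot V_T(\mathbf u,\mathbf u')\big)\,\Omega_{ab}.$$

Pair both sides with $p_\psi$, and use (8) and $\|\mathbf w_{ab}\|\ge1/\kappa$.

(ii). Applied to $T^\flat G$, the operator $E+2$ keeps only the first-order part, and $-(E+1)$ keeps only the second-order part. Follow them by the operators in (6) with $l=1$ and $l=2$, respectively. The results are

$$-6!\,(\mathbf w_{ab}\cdot\mathbf h)\,\Omega_{ab}\qquad\text{and}\qquad 7!\,(\mathbf w_{ab}^\top B\mathbf w_{ab})\,\Omega_{ab}.$$

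Apply (8) again. ∎

**Lemma B.6.** *Every symmetric 3-tensor $Z$ can be written as*

$$Z=\sum_{\text{pairs }a<b}\zeta_{ab}\,\mathbf w_{ab}^{\otimes3}+O(\mathcal A(Z)).$$

*Proof.* By trilinearity and the Cauchy–Schwarz inequality, for all $T\in\mathcal T$ and antisymmetric $J,J'$,

$$\big|Z[\mathbf n\cdot V_T(J\mathbf n,J'\mathbf n)]\big|\le\mathcal A(Z)\,|T|_*\,\|J\|_F\|J'\|_F.\tag{9}$$

Use the coordinates $\boldsymbol\omega=W^{-\top}\mathbf n$, in which $\mathbf w_{ab}$ becomes $\mathbf 1_a-\mathbf 1_b$. Put $Z_{abe}=Z[\omega_a\omega_b\omega_e]$. For any indices $a\ne b$, let

$$J_{ab}=W^{-1}(\mathbf 1_b\mathbf 1_a^\top-\mathbf 1_a\mathbf 1_b^\top)W^{-\top}.$$

This matrix is antisymmetric, and $WJ_{ab}\mathbf n=\omega_a\mathbf 1_b-\omega_b\mathbf 1_a$.

Let $C$ be the group of $a$. Let $b,e$ be indices from any groups, with $a,b,e$ distinct. The operators in the table annihilate $G$, so (7) gives $|T|_*\lesssim1$ for each.

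| $T^\flat$ | $J,\ J'$ | $\mathbf n\cdot V_T(J\mathbf n,J'\mathbf n)$ |
|---|---|---|
| $L_2^C$ | $J_{ab},\ J_{ae}$ | $\omega_a\omega_b\omega_e$ |
| $L_2^C$ | $J_{ab},\ J_{ab}$ | $\omega_a\omega_b^2+\mathbb I(b\in C)\,\omega_a^2\omega_b$ |
| $s_b^2L_0^C$ | $J_{ab},\ J_{ab}$ | $\omega_a^2\sum_{i\in C}\omega_i$ |

By (9), the pairing of $Z$ with each of these cubics is $O(\mathcal A(Z))$.

Set $\zeta_{ab}=Z_{abb}$ for each pair $a<b$, and let $Z'=Z-\sum\zeta_{ab}\mathbf w_{ab}^{\otimes3}$. The cubics in the table vanish at the vector $\mathbf w_{ab}$ of every pair, so $Z'$ obeys the same bounds. Also $Z'_{abb}=0$ for each pair $a<b$. The first two rows now bound every off-diagonal entry of $Z'$. The third row then bounds the diagonal entries. ∎

### B.4. Proof of Theorem 4.3

**The random directions.** Let $\mathbf w,\mathbf w'$ be the vectors $\mathbf w_{ab}$ of two different unordered pairs. They span a parallelogram of area at least $\sqrt3/\kappa^2$. The determinant

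$$(\mathbf g\cdot\mathbf w)(\mathbf g'\cdot\mathbf w')-(\mathbf g\cdot\mathbf w')(\mathbf g'\cdot\mathbf w)$$

is distributed as this area times the determinant of a standard $2\times2$ Gaussian matrix. The latter has density $e^{-|u|}/2$. By a union bound, with probability at least $1-\delta/2$, all these determinants have absolute value $\gtrsim1$, and $\|\mathbf g\|,\|\mathbf g'\|\lesssim1$.

Replacing $(\mathbf g,\mathbf g')$ by $(\mathbf g_\theta,\mathbf g_{\theta+\pi/2})$ does not change the determinants. Hence, for every $\theta$,

$$|\mathbf g_\theta\cdot\mathbf w_{ab}|\gtrsim1\quad\text{for all unordered pairs except at most one.}\tag{10}$$

**Every reported normal is close to a true one.** Let $\|Z\|=1$, and suppose (4) is at most $\tau^2$. By Lemma B.6,

$$\sum_{a<b}\zeta_{ab}\,(\mathbf g_\theta\cdot\mathbf w_{ab})\,\mathbf w_{ab}^{\otimes2}=O(\tau).$$

In the coordinates $\boldsymbol\omega$, the $(a,b)$ entry of this sum is $-\zeta_{ab}(\mathbf g_\theta\cdot\mathbf w_{ab})$. By (10), all coefficients but at most one are $O(\tau)$. Since $\|Z\|=1$, for large $c_1$ we obtain $Z=\pm\mathbf n_{ab}^{\otimes3}+O(\tau)$ for some pair.

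The flattening of $\mathbf n_{ab}^{\otimes3}$ has rank one and singular value 1. So $\hat{\mathbf n}=\mathbf n_{ab}+O(\tau)$, after exchanging $a$ and $b$ if necessary. Assign the triple to this ordered pair. This proves (i) for large $c_1$.

**Every influential boundary is reported.** Let $I^{(r)}_{ab}\ge\lambda$ and $Z=\mathbf n_{ab}^{\otimes3}$. For antisymmetric $J$ we have $J\mathbf n_{ab}\perp\mathbf n_{ab}$. Lemma B.5(i) therefore gives $\mathcal A(Z)\lesssim\eta/\lambda$.

Some grid point $\theta$ satisfies $|\mathbf g_\theta\cdot\mathbf n_{ab}|\lesssim\eta$. For large $c_2$, (4) is at most $\tau^2$ at this point, so a normal is recorded. At this $\theta$ the exception in (10) is $\{a,b\}$. The recorded triple is thus assigned to $(a,b)$ or $(b,a)$.

**Offsets and noise.** By Lemma B.1,

$$E^\sharp=(\mathbf x-\mathbf x_0)\cdot\nabla+\nabla^\top B_0\nabla,\qquad \mathbf x_0=-W^{-1}\boldsymbol\mu,\qquad B_0=W^{-1}\Sigma W^{-\top}.$$

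Direct substitution gives $\mu_{ab}=-\mathbf n_{ab}\cdot\mathbf x_0$ and $\nu_{ab}=\mathbf n_{ab}^\top B_0\mathbf n_{ab}$.

By (7), $|E^\sharp|_*\lesssim1$. The minimizer $\hat T$ in Step 4 therefore satisfies $|\hat T|_*\lesssim1$, and so $\|\hat{\mathbf x}_0\|,\|\hat B\|\lesssim1$. The difference $\hat T-E^\sharp$ has constant coefficients. Apply Lemma B.5(ii) to it, and use $\hat{\mathbf n}=\mathbf n_{ab}+O(\tau)$. For an influential pair this gives

$$|\hat\mu-\mu_{ab}|+|\hat\nu-\nu_{ab}|\lesssim\eta/\lambda+\tau.$$

This is at most $\epsilon$ for large $c_1$, which proves (ii).

All spaces involved have dimension $M^{O(1)}$, and the grid has at most $1+2\pi/\eta$ points. The estimates above tolerate inverse-polynomial errors in the eigenvector computations. The sample and time bounds follow. ∎

### B.5. Proof of Proposition 3.4

(i). Take $\psi=1$, so that there is no cancellation in (3). The density $p_1$ of $\mathbf s$ is positive. Any exchange of $a$ and $b$ is realized on a relatively open part of the hyperplane $s_a=s_b$. Hence the limit is positive if some exchange changes $y_o$.

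(ii). Let $\varpi_{ab}$ be the nonnegative measure $\delta(\rho_{ab})\,\mathbb I(a,b\text{ lead their group})$. Then $\Omega_{ab}$ is $\varpi_{ab}$ times a nonzero function of the other concepts. This function is a sum of terms involving at most $q-1$ concepts.

If the function is not constant, it changes when some concept moves from a value $i$ to a value $e$. By Lemma B.2, applying $\rho_{ei}D_eD_i$ replaces it by $\varpi_{ei}$ times that difference. The difference is a nonzero function of the remaining concepts, with terms involving at most $q-2$ of them.

After at most $q-1$ such steps we reach a nonzero constant times a product of boundary measures. Its pairing with $p_1$ is nonzero. So some $S$ of degree at most $3q-3$ satisfies

$$0\ne\langle S\Omega_{ab},p_1\rangle=\langle\mathcal G\Omega_{ab},(S^\sharp)^*p\rangle.$$

The right side is a linear combination of the quantities $\langle\Omega_{ab},p_\psi\rangle$ with $\deg\psi\le3q-3$. One of them is therefore nonzero.

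(iii). Where $a$ and $b$ lead their group, the jump is a constant of absolute value at least $1/(k(c-1))$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Using $\varphi\ge\sqrt{2/\pi}\,\Phi(1-\Phi)$, the mass of the boundary is

$$\int\varphi^2\Phi^{c-2}\ge\sqrt{2/\pi}\int_0^1u^{c-1}(1-u)\,du=\frac{\sqrt{2/\pi}}{c(c+1)}.$$

The product of the two bounds is at least $1/(2kc^3)$. ∎

### B.6. Proof of Proposition 4.4

For $A\subseteq\{1,\dots,\lfloor d/2\rfloor\}$ of size $r+1$, let the concepts compare $x_{2i-1}$ with $x_{2i}$ for $i\in A$. Let

$$y=\prod_{i\in A}\operatorname{sign}(x_{2i-1}-x_{2i}).$$

For any boundary, choose $\psi=\partial^\beta p/p$ with one derivative in $x_{2i-1}$ for each of the other $r$ concepts. After integration by parts, each of the $r+1$ factors contributes twice the density of $\mathcal N(0,2)$ at zero, which is $\pi^{-1/2}$. Hence $D_{KB}^{(r)}\ge\pi^{-(r+1)/2}$.

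These $L=\binom{\lfloor d/2\rfloor}{r+1}$ label functions are pairwise orthogonal. A list as in Theorem 4.3 determines $A$, and so determines the label function. Blum et al. (1994) show that learning a class with $L$ pairwise orthogonal $\pm1$-valued functions takes $\Omega(L^{1/3})$ statistical queries when the tolerance is at least $L^{-1/3}$. ∎

### B.7. Proof of Theorem 5.2

Run Theorem 4.3 with accuracy $\epsilon'=(\gamma\epsilon/M)^{c_4}$, for a large absolute constant $c_4$. All pairs are influential, so every reported triple is accurate and every boundary is represented.

**Names.** With each triple, also include $(-\hat{\mathbf n},-\hat\mu,\hat\nu)$. For an ordered pair $(a,b)$, select the triple that maximizes $(\tilde{\mathbf w}_a-\tilde{\mathbf w}_b)\cdot\hat{\mathbf n}$. Each inner product has error at most $2\epsilon'$, and $4\epsilon'<\gamma$. So the selected triple belongs to $(a,b)$.

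**Scales.** Fix a group and number its indices $1,2,\dots$. Its concept is unchanged if the scores are replaced by $s'_a=(s_a-s_1)/\|\mathbf w_{21}\|$. Put $\ell_{ab}=\|\mathbf w_{ab}\|/\|\mathbf w_{21}\|$, so that $\ell_{21}=1$. For $a\ge3$,

$$\ell_{a1}\mathbf n_{a1}-\ell_{a2}\mathbf n_{a2}=\mathbf n_{21}.$$

The two normals on the left span an area $\gtrsim1$. Least squares therefore recovers $\ell_{a1}$ within $O(\epsilon')$. We then obtain $\ell_{ab}=\|\ell_{a1}\mathbf n_{a1}-\ell_{b1}\mathbf n_{b1}\|$ to the same accuracy.

Given $\mathbf x$, we have $s'_1=0$, and the other scores are Gaussian with

$$\mathbb E[s'_a|\mathbf x]=\ell_{a1}(\mathbf n_{a1}\cdot\mathbf x+\mu_{a1}),\qquad \Gamma_{ab}=\tfrac12\big(\ell_{a1}^2\nu_{a1}+\ell_{b1}^2\nu_{b1}-\ell_{ab}^2\nu_{ab}\big).$$

Here $\Gamma$ is their covariance, and its last term is omitted when $a=b$. We thus have estimates of all these parameters within $O(\epsilon')$. Projecting the estimate $\hat\Gamma$ onto the positive semidefinite cone preserves this bound. Let $\hat f_j(\cdot|\mathbf x)$ be the law of the top set of the estimated scores $\hat{\mathbf s}'$.

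**Total variation.** Generate $\mathbf s'$ and $\hat{\mathbf s}'$ from the same $\mathbf x$ and the same standard normal vector. In operator norm, $\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|\le\|\hat\Gamma-\Gamma\|^{1/2}$. Also $\mathbb E\|\mathbf x\|\le\sqrt d\,\kappa$, since each $x_i$ is a score function. Hence $\mathbb E\|\hat{\mathbf s}'-\mathbf s'\|\lesssim\sqrt{\epsilon'}$.

For a unit vector $\mathbf n$, the density of $\mathbf n\cdot\mathbf x$ is at most $\int|\mathbf n\cdot\nabla p|\le\sqrt d\,\kappa$. So each difference $s'_a-s'_b$ has density $\lesssim1$.

The two top sets can differ only if some $|s'_a-s'_b|\le2h$ or $\|\hat{\mathbf s}'-\mathbf s'\|>h$. Take $h=(\epsilon')^{1/4}$. By the density bound and Markov's inequality, this has probability $\lesssim h$.

Let $f_j$ be $(1-h)\hat f_j$ plus $h$ times the uniform law. Write $P_j$ for the law of $z_j$ given $\mathbf x$. Then $\mathbb E\,\mathrm{TV}(f_j,P_j)\lesssim h$. Summing over $j$ proves (i).

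**Shortcut risk.** A concept has at most $2^d$ values, so $P_j/f_j\le2^d/h$. For $u\ge1$ we have $u\ln u\le(u-1)(1+\ln u)$. Therefore

$$\mathrm{KL}(P_j\|f_j)\le\big(1+\ln(2^d/h)\big)\,\mathrm{TV}(P_j,f_j).$$

If the noise is independent across groups, then $P(\cdot|\mathbf x)=\prod_jP_j$. For large $c_4$ this gives

$$\mathbb E\,\mathrm{KL}\big(P(\cdot|\mathbf x)\,\|\,f(\cdot|\mathbf x)\big)=\sum_j\mathbb E\,\mathrm{KL}(P_j\|f_j)\le\epsilon.$$

Since $\mathbf y$ is a function of $\mathbf z$, the chain rule shows that this quantity is at least the divergence in (2). This proves (ii). ∎
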